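# Extreme Point Pursuit for Synchronization: Optimal Worst-Case Guarantees and a Topological Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Extreme point pursuit (EXPP) replaces a constant modulus (CM) problem by a convex-constrained problem with the same global minimizers. This leaves open how good an efficiently computed solution can be. We answer the question for least-squares synchronization, with no assumption on the graph or the noise. The analysis covers every closed subgroup of the orthogonal group, as well as partial permutation, size-constrained assignment, semi-orthogonal and non-negative semi-orthogonal matrices.

Each such set has a topological index equal to 1, 2 or 3. If the optimal value is $\varepsilon$, every local minimizer of a widened EXPP formulation can be rounded to a feasible point of expected value $O(\sqrt\varepsilon)$, $O(\varepsilon\log(1/\varepsilon))$ or $O(\varepsilon)$, according to the index. Under the Unique Games Conjecture, these orders are optimal among polynomial-time algorithms. Under the same conjecture, synchronization over a compact matrix group admits a constant-factor approximation if and only if the group is connected and simply connected.

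## 1 Introduction

Liu, Liu, Ma, Shao and So [1, 2] developed EXPP as a common framework for CM problems. Their error bounds show that a negative square penalty is exact for many CM sets. In [2] they also show that it can pay to enlarge the constraint set beyond the convex hull. Exact penalization, however, does not bound the objective value of the local minimizer that an algorithm finds. The absence of a guarantee for the homotopy method is noted in [1, Section 3.3], and the evidence in [2] is numerical.

We ask what guarantee is possible and how it depends on the CM set. We study the question for synchronization, where CM variables are fitted to pairwise relative measurements. Special cases include Max-Cut, phase synchronization, multi-graph matching and rotation averaging.

The binary case is well understood. If the optimal residual is $\varepsilon$, semidefinite relaxation (SDR) attains $O(\sqrt\varepsilon)$ [3], and this is optimal under the Unique Games Conjecture (UGC) [4–6]. The upper bound extends to finite sets [7]. For spheres and unit-modulus variables, upper bounds can be read off from exact formulas for Gaussian rounding [8, 9], and the hardness of rank-constrained Max-Cut is studied in [10]. For general matrix groups, the guarantees known to us are of two kinds. Some require a spectral gap or a noise condition [11, 12]. Others give a ratio for the maximization form [13], which does not force a small residual.

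We give matching upper and lower bounds for all these sets. Exactly three rates occur, and topology decides which one applies. For example, the optimal rate is $\sqrt\varepsilon$ for $O(3)$, $\varepsilon\log(1/\varepsilon)$ for $SO(3)$, and $\varepsilon$ for $SU(2)$, although the three groups have the same Lie algebra.

Section 2 states the problem. Section 3 presents the main theorem and its three ingredients, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 A Recap of EXPP and the Problem Statement

We write $\|\cdot\|$ for the Frobenius norm. Let $\mathcal S^{n,r}=\{X\in\mathbb R^{n\times r}\mid X^\top X=I\}$. Its convex hull is the unit spectral norm ball $\mathcal B^{n,r}$.

For a CM set $\mathcal V\subseteq\mathcal S^{n,r}$, EXPP relaxes the constraint to $\operatorname{conv}(\mathcal V)$ and adds a multiple of the penalty $r-\|X\|^2$. If $X$ is the mean of a random $V\in\mathcal V$, this penalty equals $\mathbb E\|V-X\|^2$. Hence
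$$\operatorname{dist}(X,\mathcal V)^2\le r-\|X\|^2,\qquad X\in\operatorname{conv}(\mathcal V).\tag{1}$$

Fix a closed subgroup $\mathcal G\subseteq O(r)$ and a non-empty compact set $\mathcal V\subseteq\mathcal S^{n,r}$ that is invariant under right multiplication by $\mathcal G$. A map $\phi$ is *equivariant* if $\phi(XR)=\phi(X)R$ for all $R\in\mathcal G$. We assume the following throughout.

**Assumption 1.** For some $\delta>0$, there is a Lipschitz equivariant retraction $P_{\mathcal V}$ of $\{Z\mid\operatorname{dist}(Z,\mathcal V)\le\delta\}$ onto $\mathcal V$.

The following pairs $(\mathcal V,\mathcal G)$ qualify. In the first three cases $\mathcal V$ is a compact smooth manifold, and the nearest-point projection serves as $P_{\mathcal V}$.

1. *Groups:* $\mathcal V=\mathcal G$. This includes signs, $M$-ary phases, unit-modulus numbers, permutations and rotations. Complex matrices are written in real form.

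2. *Partial permutation matrices (PPMs) and size-constrained assignment matrices (SAMs):* the columns are scaled to unit norm, and $\mathcal G$ permutes columns of equal size.

3. *Semi-orthogonal matrices (SOMs):* $\mathcal V=\mathcal S^{n,r}$ and $\mathcal G=O(r)$.

4. *Non-negative semi-orthogonal matrices (NSOMs):* $\mathcal V=\mathcal S^{n,r}\cap\mathbb R_+^{n\times r}$ with $r\ge2$, and $\mathcal G$ permutes the columns. To obtain $P_{\mathcal V}$, replace $z_{ij}$ by $(z_{ij}-\max_{l\ne j}(z_{il})_+)_+$ and normalize the columns. This is a continuous variant of the construction in [2, Appendix].

An instance of *synchronization* is a finite list of measurements $e$. Each has nodes $i_e,j_e\in\{1,\ldots,m\}$, a matrix $R_e\in\mathcal G$ and a weight $w_e\ge0$, with $\sum_e w_e=1$. Loops and repeated pairs are allowed. The problem is
$$f^\star=\min_{X_1,\ldots,X_m\in\mathcal V}f(X),\qquad f(X)=\sum_e w_e\|X_{i_e}-X_{j_e}R_e\|^2.\tag{2}$$

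The function $f$ makes sense for blocks with any number of rows. Let $f_{\rm sdr}$ be the minimum of $f(U)$ over all $N$ and all $U_1,\ldots,U_m\in\mathcal S^{N,r}$. This is the usual SDR in the Gram blocks $U_i^\top U_j$, and $f_{\rm sdr}\le f^\star$.

The letters $c,C$ denote positive constants that depend only on $(\mathcal V,\mathcal G)$ and may change from line to line.

## 3 Worst-Case Analysis

### 3.1 Example: Signs, Phases and Rotations

We begin with an informal picture, which is not used in the proofs. Take sign variables on a cycle of length $\ell$, with one inconsistent measurement. Some edge must be violated, so $f^\star$ has order $1/\ell$. The SDR spreads the discrepancy around the cycle and has value of order $1/\ell^2$. This is a square-root gap.

Phase variables can spread such a discrepancy themselves. Now place them on a mesh of spacing $1/\ell$ on a sphere, and ask them to describe a parallel unit tangent field. Every such field has a vortex. The vortex costs about $\ell^{-2}\log\ell$, while the SDR value is about $\ell^{-2}$.

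Rotations in $SO(3)$ can also form vortices, because this group contains a non-contractible loop. We will show that these one- and two-dimensional obstructions are the only ones that affect the order of the error.

### 3.2 The Index of a CM Set and the Main Theorem

By a *bundle* we mean a principal $\mathcal G$-bundle $E\to B$ over a finite simplicial complex $B$, with $\mathcal G$ acting on the right [14]. One may view it as a continuum of measurements. Call it *solvable* if there is a continuous equivariant map $E\to\mathcal V$. Bundles over zero-dimensional complexes are always solvable.

**Definition 1.** The *index* $k$ of $(\mathcal V,\mathcal G)$ is the smallest dimension of a complex that carries an unsolvable bundle, if that dimension is 1 or 2. Otherwise $k=3$.

**Proposition 1 (values of the index).**

(a) Let $\mathcal V=\mathcal G$. Then $k=1$ if $\mathcal G$ is disconnected, $k=2$ if it is connected but not simply connected, and $k=3$ otherwise.

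(b) If $\mathcal V$ is finite and $\mathcal G\ne\{I\}$, then $k=1$.

(c) For SOMs and NSOMs, $k=\min\{3,n-r+1\}$.

The proof is in Appendix B. We attach a rate function to each index.

| $k$ | $\psi_k(t)$ | Examples |
|---|---|---|
| 1 | $\sqrt t$ | signs, $M$-ary phases, $O(r)$; PPMs and SAMs with $\mathcal G\neq\{I\}$ |
| 2 | $t\log(e+1/t)$ | $U(d)$, $SO(r)$ with $r\ge2$; SOMs and NSOMs with $n=r+1$ |
| 3 | $t$ | $SU(d)$, $Sp(d)$; SOMs and NSOMs with $n\ge r+2$ |

Each $\psi_k$ is increasing and concave, with $\psi_k(0)=0$.

Put $p=14r+4$ and $\mathcal M=\mathcal S^{p,r}$. We use the following *widened EXPP* formulation:
$$\min_{Y_1,\ldots,Y_m\in\mathcal B^{p,r}}F_\lambda(Y)=f(Y)+\lambda\sum_{i=1}^m(r-\|Y_i\|^2).\tag{3}$$
Projection onto its constraint set takes one singular value decomposition per node, whatever $\mathcal V$ is.

Since $f(D)\le4\sum_i\|D_i\|^2$ for all $D$, the function $F_\lambda$ is strictly concave when $\lambda>4$. Its local minimizers are then extreme points, so they lie in $\mathcal M^m$.

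**Theorem 1 (trichotomy).** Let $k$ be the index of $(\mathcal V,\mathcal G)$.

(a) There is a random map $\rho:\mathcal M\to\mathcal V$, independent of the instance, with the following property. For every instance, every $\lambda>4$ and every local minimizer $Y$ of (3), the point $X_i=\rho(Y_i)$ satisfies
$$\mathbb E f(X)\le C\psi_k(f_{\rm sdr})\le C\psi_k(f^\star).$$
Also, a feasible point with $\mathbb Ef(X)\le C\psi_k(f_{\rm sdr}+\eta)$ can be computed in time polynomial in the instance size and $\log(1/\eta)$, plus $m$ evaluations of $\rho$.

(b) Let $k\le2$. For every sufficiently small $\varepsilon>0$, the UGC implies that it is NP-hard to distinguish $f^\star\le C\varepsilon$ from $f^\star\ge c\psi_k(\varepsilon)$.

(c) Let $k\le2$. For every sufficiently small $\varepsilon>0$, there is an instance with $f_{\rm sdr}\le C\varepsilon$ and $f^\star\ge c\psi_k(\varepsilon)$.

When $k=3$, the order in (a) is trivially optimal. Parts (a) and (c) are unconditional. They show that the Cheeger-type inequality
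$$f_{\rm sdr}\le f^\star\le C\psi_k(f_{\rm sdr})$$
holds on every graph and is sharp. Under the UGC, part (b) rules out a constant-factor approximation whenever $k\le2$. This includes phase synchronization and rotation averaging.

### 3.3 A New EXPP Without Poor Local Minima

The first ingredient holds for every penalty parameter, and hence at every stage of a homotopy in $\lambda$.

**Theorem 2 (local minima of the widened EXPP).** For every $\lambda\ge0$, every local minimizer $Y$ of (3) satisfies $F_\lambda(Y)\le2f_{\rm sdr}$.

*Proof of Theorem 2:* Let $U_i\in\mathcal S^{N,r}$ attain $f_{\rm sdr}$. Let $\Gamma\in\mathbb R^{p\times N}$ be standard Gaussian, so that each $Z_i=\Gamma U_i$ is standard Gaussian. Starting from the local minimizer, move each block by
$$\dot Y_i=(I-Y_iY_i^\top)Z_i.$$
The matrix $S_i=I-Y_i^\top Y_i$ obeys $\dot S_i=-Z_i^\top Y_iS_i-S_iY_i^\top Z_i$. It therefore evolves by congruence and stays positive semidefinite. The curve is feasible for small $t$ of either sign, so the second derivative of $F_\lambda$ along it is non-negative at $t=0$.

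We average this derivative over $\Gamma$. For a single block $Y$, put $K=I-YY^\top$. Then $\ddot Y=-KZY^\top Z-YZ^\top KZ$, and
$$\mathbb E\ddot Y=-KY-\operatorname{tr}(K)Y=-(p+1)Y+YY^\top Y+\|Y\|^2Y.\tag{4}$$
The sum of the last two terms is $(3+3r)$-Lipschitz on $\mathcal B^{p,r}$.

For a measurement $e$, write $Y=Y_{i_e}$ and $Y'=Y_{j_e}R_e$, and define $U,U'$ in the same way. The block $Y'$ obeys the same equation with $Z'=\Gamma U'$. We have
$$\mathbb E\|\dot Y-\dot Y'\|^2=r\|K-K'\|^2+\langle K,K'\rangle\|U-U'\|^2\le4r\|Y-Y'\|^2+p\|U-U'\|^2.$$
Together with (4), this gives
$$\tfrac12\mathbb E\tfrac{d^2}{dt^2}\|Y-Y'\|^2\le-(p-7r-2)\|Y-Y'\|^2+p\|U-U'\|^2.$$

For the penalty, let $s=r-\|Y\|^2$. Using $\operatorname{tr}(K^2)\ge p-r$ and $\langle Y,KY\rangle\le s$, we get
$$\tfrac12\mathbb E\tfrac{d^2}{dt^2}\|Y\|^2=r\operatorname{tr}(K^2)-\langle Y,KY\rangle-(p-r+s)(r-s)\ge(p-2r-1)s.$$

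Now sum over measurements and nodes. Since $p-2r-1\ge p-7r-2=p/2$, we obtain $0\le-\frac p2F_\lambda(Y)+pf_{\rm sdr}$. $\blacksquare$

### 3.4 A Two-Point Error Bound

The error bounds of [1, 2] control how far one point must move to become feasible. In problem (2), points may move far, provided that nearby points move together. The next result controls this.

**Theorem 3 (two-point error bound).** There is a random equivariant map $\rho:\mathcal M\to\mathcal V$, defined almost surely at each point, such that
$$\mathbb E\|\rho(Y)-\rho(Y')\|^2\le C\psi_k(\|Y-Y'\|^2),\qquad Y,Y'\in\mathcal M.$$

The proof is in Appendix C. For the running time we also need a simple compression step. Let $\operatorname{pol}(Z)=Z(Z^\top Z)^{-1/2}$, which is an equivariant map.

**Lemma 1.** Let $U,U'\in\mathcal S^{N,r}$, and let $\Gamma\in\mathbb R^{p\times N}$ be standard Gaussian. Then
$$\mathbb E\|\operatorname{pol}(\Gamma U)-\operatorname{pol}(\Gamma U')\|^2\le C\|U-U'\|^2.$$

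*Proof of Lemma 1:* Write $Z=\Gamma U$ and $Z'=\Gamma U'$, with polar factors $Y,Y'$. We have $\langle Z,Y-Y'\rangle\ge\frac12\sigma_r(Z)\|Y-Y'\|^2$ and $\langle Z',Y'-Y\rangle\ge0$. Hence $\|Y-Y'\|\le2\|Z-Z'\|/\sigma_r(Z)$.

Since $p\ge r+4$, the moment $\mathbb E\sigma_r(Z)^{-4}$ is finite. Also, $\mathbb E\|Z-Z'\|^4\le3p^2\|U-U'\|^4$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

*Proof of Theorem 1(a):* Let $Y\in\mathcal M^m$ and $X_i=\rho(Y_i)$. Equivariance, Theorem 3 and Jensen's inequality give
$$\mathbb Ef(X)\le C\sum_ew_e\psi_k(\|Y_{i_e}-Y_{j_e}R_e\|^2)\le C\psi_k(f(Y)).$$
The first claim follows from Theorem 2. For the second, solve the SDR to accuracy $\eta$, compress the solution by Lemma 1, and use Jensen's inequality again. $\blacksquare$

### 3.5 A Lower Bound on the Penalized Objective

Parts (b) and (c) rest on a lower bound for a Gaussian analogue of the EXPP objective.

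Let $\xi\in\mathbb R^D$ be a standard Gaussian row vector. Let $\mathcal G$ act by $\xi\mapsto\xi\pi(R)$, where $\pi:\mathcal G\to O(D)$ is a continuous homomorphism. Let $M=\operatorname{Diag}(\mu_1,\ldots,\mu_D)$ commute with $\pi$ and satisfy
$$M\succeq I,\qquad-d\pi(A)^2\preceq\|A\|^2M\quad\text{for all }A\in\mathfrak g,\tag{5}$$
where $\mathfrak g$ is the Lie algebra of $\mathcal G$. For $u:\mathbb R^D\to\mathbb R^{n\times r}$ and $Z\in\mathbb R^{n\times r}$, define
$$\mathcal E(u)=\sum_j\mu_j\,\mathbb E\|\partial_ju(\xi)\|^2,\qquad\Psi(Z)=\min\{1,\operatorname{dist}(Z,\mathcal V)^2\}.$$

**Theorem 4 (cost of an obstruction).** Let $k\le2$. There is $c_0>0$, depending only on $(\mathcal V,\mathcal G)$, such that every equivariant polynomial map $u$ satisfies
$$\varepsilon\,\mathcal E(u)+\mathbb E\Psi(u(\xi))\ge c_0\psi_k(\varepsilon),\qquad0<\varepsilon\le1/4.$$

The hardness reduction relies on the fact that $c_0$ does not depend on $D$, $\pi$ or $M$. Theorem 4 is proved in Appendix D, and Theorem 1(b) and (c) are deduced in Appendix E.

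### 3.6 Insights and Further Remarks

The map $\rho$ is singular on a set of codimension $k$. At distance $s$ from that set, it stretches lengths by at most about $1/s$. A pair at squared distance $t$ therefore pays about $t\int_{\sqrt t}^1s^{k-3}\,ds$. This integral produces the three rates. It also shows why obstructions of dimension three or more cost only a constant factor.

For a general $\mathcal V$, we obtain $\rho$ from a triangulation that is fixed once and for all. For any fixed additive error, $\rho$ can be replaced by a finite random lookup table on nets of $\mathcal M$ and $\mathcal V$. Thus parts (a) and (b) can be compared in the same model of computation.

Several of our tools have precedents.

- Averaging second-order conditions over Gaussian directions is used for low-rank factorizations in [15, 16]. Theorem 2 adapts this idea to the penalized problem on the whole ball.
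- Randomly placed singular retractions come from the theory of Sobolev maps between manifolds; see Hardt and Lin [17].
- The logarithmic cost of a vortex is classical in Ginzburg–Landau theory [18].
- Theorem 4 combines averaging over scales, as in [19], with a higher-dimensional form of the Gaussian rotation argument of Kindler and O'Donnell [20].
- The outer reduction follows Khot, Kindler, Mossel and O'Donnell [5].

## 4 Conclusion

We determined the worst-case accuracy attainable for synchronization over compact matrix groups and over the matrix CM sets of [2]. A widened EXPP formulation followed by rounding attains it. The computational lower bound is conditional on the UGC, while the matching SDR gap is unconditional.

We have not tracked how the constants grow with $n$ and $r$. Our guarantee also concerns formulation (3), rather than the original homotopy on $\operatorname{conv}(\mathcal V)$.

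## Appendix

### A. Some Basic Results

**Lemma 2.** Let $\mathcal W$ be a $\mathcal G$-invariant set of matrices that is $(j-1)$-connected. Every bundle over a complex of dimension at most $j$ has a continuous equivariant map to $\mathcal W$.

*Proof of Lemma 2:* The bundle is trivial over each simplex. Equivariant maps over a simplex, or over its boundary, therefore correspond to ordinary maps into $\mathcal W$. Choose the map over the vertices and extend it in order of increasing dimension. $\blacksquare$

We also use the invariance principle of [6]. Call a polynomial in vectors $z_1,\ldots,z_L$ *multilinear* if each monomial contains at most one coordinate of each $z_l$. The *influence* of $l$ is the sum of the squared norms of the coefficients of the monomials involving $z_l$.

**Lemma 3 ([6, Section 3]).** Let $b$ be a bounded random vector with mean zero and identity covariance. Fix $\Lambda,\eta>0$. There is $\tau>0$, independent of $L$, with the following property. Let $u$ be an $\mathbb R^{n\times r}$-valued multilinear polynomial with degree at most $\Lambda$, second moment at most $r$, and all influences at most $\tau$. Then $\mathbb E\Psi(u)$ changes by at most $\eta$ when independent copies of $b$ are replaced by independent standard Gaussian vectors.

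The result in [6] is stated for scalar polynomials and smooth test functions. To obtain this form, apply it to the sine and cosine of each linear functional of $u$. The difference of the characteristic functions then tends to zero with $\tau$. The second-moment bound gives tightness, so the conclusion holds for the bounded continuous function $\Psi$.

### B. Proof of Proposition 1

Let $R\in\mathcal G$. Form a bundle over the circle from $[0,1]\times\mathcal G$ by identifying $(1,R')$ with $(0,RR')$. If it is solvable, then $\mathcal V$ contains a path from some $X$ to $XR$. This is impossible if $\mathcal V$ is finite and $R\neq I$. It is also impossible if $\mathcal V=\mathcal G$ and $R$ lies outside the identity component. This proves (b) and the first case of (a).

Next let $\mathcal V=\mathcal G$ contain a non-contractible loop $\gamma$. Glue trivial bundles over two hemispheres along $\gamma$. Solvability would give maps $X_\pm$ from the hemispheres to $\mathcal G$ with $X_+=X_-\gamma$ on the equator. This would make $\gamma$ contractible, so $k\le2$. Lemma 2 supplies the remaining claims of (a).

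For (c), both sets are $(n-r-1)$-connected. For SOMs this is classical [14]. For NSOMs, rescale the columns to have unit sum. The result is the space of $r$-tuples of points with disjoint supports in a simplex with $n$ vertices, which is $(n-r-1)$-connected by [21]. Lemma 2 gives $k\ge\min\{3,n-r+1\}$.

For the reverse inequality, note that both groups contain a reflection $T$. Put $j=n-r+1$. Form a bundle over $\mathbb{RP}^j$ from $S^j\times\mathcal G$ by identifying $(y,R)$ with $(-y,TR)$. Solvability would give a continuous map $X:S^j\to\mathcal S^{n,r}$ with $X(-y)=X(y)T$.

The column spaces of $X$ would form a subbundle of the trivial rank-$n$ bundle. This subbundle is the sum of the tautological line bundle and a trivial bundle. Its orthogonal complement would have rank $j-1$ and total Stiefel–Whitney class $(1+a)^{-1}=1+a+\cdots+a^j$, where $a$ generates $H^1(\mathbb{RP}^j;\mathbb Z_2)$. This is impossible, since $a^j\ne0$ [22]. $\blacksquare$

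### C. Proof of Theorem 3

The group acts freely on $\mathcal M$, so $\mathcal N=\mathcal M/\mathcal G$ is a compact smooth manifold, of dimension greater than 3. Write $[Y]$ for the orbit of $Y$.

First we describe how to move between nearby orbits. For $b\in\mathcal N$ close to $[Y]$, choose $W$ with $[W]=b$ and set
$$T(Y,b)=W\,\Pi_{\mathcal G}(W^\top Y).$$
Here $\Pi_{\mathcal G}$ is the nearest-point projection, which is smooth near $\mathcal G$. The value lies in the orbit $b$, does not depend on the choice of $W$, and is equivariant in $Y$. The map $T$ is smooth, and hence Lipschitz, on a compact neighborhood of $\{(Y,[Y])\}$.

Take a smooth triangulation of $\mathcal N$ [23]. Make it fine enough that $(Y,b)$ lies in this neighborhood whenever $[Y]$ and $b$ share a simplex. The vector $\beta$ of barycentric coordinates, indexed by all vertices, identifies $\mathcal N$ with the complex in a bi-Lipschitz way.

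Second we define the rounding over the $(k-1)$-skeleton. Let $\mathcal M'\subseteq\mathcal M$ be the preimage of this skeleton. By the definition of $k$, there is a continuous equivariant map $\mathcal M'\to\mathcal V$. Approximate it uniformly within $\delta$ by a polynomial map $\phi_0$, and put
$$\phi(Y)=P_{\mathcal V}\Big(\int_{\mathcal G}\phi_0(YR)R^\top dR\Big),\qquad Y\in\mathcal M',$$
where $dR$ is Haar probability measure. The average is still within $\delta$ of the original map. Thus $\phi$ is well defined, Lipschitz and equivariant.

Third we push almost every orbit to the skeleton. Let $\beta=\beta([Y])$, and let $\beta_{[j]}$ be its $j$th largest entry. Define
$$g(Y)=\beta_{[1]}-\beta_{[k+1]},\qquad q(Y)=\frac{(\beta-\beta_{[k+1]}\mathbf 1)_+}{\|(\beta-\beta_{[k+1]}\mathbf 1)_+\|_1}\quad\text{if }g(Y)>0.$$
The vector $q(Y)$ has at most $k$ non-zero entries, all within the support of $\beta$. It is therefore a point of the $(k-1)$-skeleton that shares a simplex with $[Y]$. Its numerator is Lipschitz in $Y$, and its denominator is at least $g(Y)$.

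Consequently, the equivariant map $\rho_0(Y)=\phi(T(Y,q(Y)))$ satisfies
$$\|\rho_0(Y)-\rho_0(Y')\|\le C\min\{1,\|Y-Y'\|/g(Y)\}\tag{6}$$
whenever $g(Y),g(Y')>0$.

Finally we randomize. Let $Q\in O(p)$ be Haar distributed, and set $\rho(Y)=\rho_0(QY)$. For any fixed $Y$, the point $QY$ is uniform on $\mathcal M$. Its orbit has bounded density on each top-dimensional simplex.

The event $g\le s$ forces some $k+1$ coordinates of that simplex to lie within $s$ of each other. This confines $k$ independent linear functionals to $[-s,s]$. Hence $\Pr[g(QY)\le s]\le Cs^k$. With $t=\|Y-Y'\|^2$, inequality (6) now gives
$$\mathbb E\|\rho(Y)-\rho(Y')\|^2\le C\int_0^1\min\{1,(t/v)^{k/2}\}\,dv\le C\psi_k(t).\qquad\blacksquare$$

### D. Proof of Theorem 4

We place an unsolvable bundle at random in Gaussian space. Every smoothing of $u$ must leave the neighborhood of $\mathcal V$ somewhere on this bundle. We then add the resulting costs over all smoothing scales.

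*Step 1: a fixed obstruction.* Take an unsolvable bundle $E\to B$ with $\dim B=k$. Since $\mathcal M$ is simply connected, Lemma 2 gives an equivariant map $E\to\mathcal M$. Thus $E$ is the pullback of $\mathcal M\to\mathcal N$ by a continuous map $B\to\mathcal N$. Homotopic maps give isomorphic pullbacks [14], so we may take this map to be Lipschitz.

Subdivide $B$ so that the map has a Lipschitz lift to $\mathcal M$ on each simplex. Parametrizing the simplices by cubes, we obtain finitely many Lipschitz maps $Y_l:[0,1]^k\to\mathcal M$. The bundle $E$ maps equivariantly to
$$\mathcal K=\bigcup_l\{Y_l(y)R\mid y\in[0,1]^k,\ R\in\mathcal G\}.$$
Hence there is no continuous equivariant map $\mathcal K\to\mathcal V$.

Cover $\mathcal M$ by finitely many invariant open sets that carry smooth equivariant maps $s_a$ into $\mathcal G$. Choose smooth invariant functions $\theta_a$, compactly supported in these sets, with $\sum_a\theta_a^2=1$. All these choices depend only on $(\mathcal V,\mathcal G)$.

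*Step 2: a Gaussian field.* Let the $\xi_a\in\mathbb R^D$ be independent standard Gaussian vectors, and define
$$\Xi(Y)=\sum_a\theta_a(Y)\,\xi_a\pi(s_a(Y)).$$
This map is smooth and equivariant, and each $\Xi(Y)$ is standard Gaussian.

Fix $l$ and a point $y$ at which $Y_l$ is differentiable. Let a dot denote a partial derivative in $y$. For the indices $a$ with $s_a$ defined at $Y_l(y)$, put $\zeta_a=\xi_a\pi(s_a)$ and $A_a=s_a^{-1}\dot s_a\in\mathfrak g$. Then
$$\dot\Xi=\sum_a\zeta_a\big(\dot\theta_aI+\theta_a\,d\pi(A_a)\big).$$
By (5), the covariance of $\dot\Xi$ is at most $CM$. Since $\mathbb E[\zeta_a\mid\Xi]=\theta_a\Xi$ and $\sum_a\theta_a\dot\theta_a=0$, Gaussian regression gives
$$\dot\Xi=\Xi\,d\pi\Big(\sum_a\theta_a^2A_a\Big)+\zeta.\tag{7}$$
Here $\zeta$ is centered Gaussian, independent of $\Xi$, and has covariance at most $CM$. The first term of (7) is tangent to the orbit of $\Xi$.

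*Step 3: smoothing.* Let $H=\Pi_{\operatorname{conv}(\mathcal V)}\circ u$. This map is equivariant, and
$$\|H\|^2\le r,\qquad\mathcal E(H)\le\mathcal E(u),\qquad\operatorname{dist}(H,\mathcal V)^2\le4r\Psi(u).\tag{8}$$
For $0<t\le1$, define
$$H_t(\xi)=\mathbb E_{\xi'}H\big(\xi e^{-tM}+\xi'(I-e^{-2tM})^{1/2}\big),$$
where $\xi'$ is standard Gaussian. The map $H_t$ is smooth and equivariant. Gaussian integration by parts gives
$$\partial_jH_t=(e^{2t\mu_j}-1)^{-1/2}\,\mathbb E_{\xi'}[\xi'_jH(\cdots)].$$
Bessel's inequality therefore yields, at every point,
$$\sum_j\mu_j\|\partial_jH_t\|^2\le\frac r{2t}.\tag{9}$$

*Step 4: the cost at one scale.* Let $q_t=\Pr[\operatorname{dist}(H_t(\xi),\mathcal V)>\delta/2]$. We claim that
$$q_t\ge ct^{k/2}.\tag{10}$$

Fix a smooth invariant function $\chi:\mathbb R^{n\times r}\to[0,1]$ that is 0 within distance $\delta/2$ of $\mathcal V$ and 1 at distance at least $\delta$. Put $\varphi=\chi\circ H_t$ and $v_l(y)=\varphi(\Xi(Y_l(y)))$.

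If every $v_l$ were everywhere less than 1, then $P_{\mathcal V}\circ H_t\circ\Xi$ would be a continuous equivariant map $\mathcal K\to\mathcal V$. Hence $\max_l\sup_yv_l(y)=1$ for every realization of the field.

Divide $[0,1]^k$ into cubes of side $1/\lceil t^{-1/2}\rceil$. Since $4>k$, Morrey's inequality applies on each cube. After scaling, it gives
$$1\le Ct^{-k/2}\sum_l\int_{[0,1]^k}\big(v_l^4+t^2\|\nabla v_l\|^4\big)\,dy.\tag{11}$$

We now take expectations. Clearly $\mathbb Ev_l(y)^4\le q_t$. Since $\varphi$ is invariant, its gradient annihilates the first term of (7). Conditionally on $\Xi$, each partial derivative of $v_l$ is thus centered Gaussian. By (9), its variance is at most
$$C\sum_j\mu_j|\partial_j\varphi(\Xi)|^2\le\frac Ct\,\mathbf 1\{\operatorname{dist}(H_t(\Xi),\mathcal V)>\delta/2\}.$$
It follows that $\mathbb E\|\nabla v_l(y)\|^4\le Ct^{-2}q_t$ for almost every $y$. Substituting in (11) proves (10).

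*Step 5: adding the scales.* From (10),
$$ct^{k/2}\le\mathbb E\operatorname{dist}(H_t,\mathcal V)^2\le2\mathbb E\operatorname{dist}(H,\mathcal V)^2+2\mathbb E\|H-H_t\|^2.\tag{12}$$
Group the Hermite expansion of $H$ as $\sum_\mu H^{(\mu)}$, so that $H_t=\sum_\mu e^{-t\mu}H^{(\mu)}$ and $\mathcal E(H)=\sum_\mu\mu\,\mathbb E\|H^{(\mu)}\|^2$. Since $1-e^{-x}\le\min\{1,x\}$,
$$\int_0^\infty\mathbb E\|H-H_t\|^2\,\frac{dt}{t^2}\le2\mathcal E(H).$$
Multiply (12) by $\varepsilon t^{-2}$ and integrate over $[\varepsilon,1]$. By (8),
$$c\varepsilon\int_\varepsilon^1t^{k/2-2}\,dt\le8r\,\mathbb E\Psi(u)+4\varepsilon\,\mathcal E(u).$$
The left side equals $2c(\sqrt\varepsilon-\varepsilon)$ for $k=1$ and $c\varepsilon\log(1/\varepsilon)$ for $k=2$. Both are at least a constant times $\psi_k(\varepsilon)$ when $\varepsilon\le1/4$. $\blacksquare$

### E. Proof of Theorem 1(b) and (c)

Both parts use one truncation estimate. Let $e^{-t\mathcal L}$ be a reversible Markov semigroup with an orthonormal eigenbasis. Suppose that it commutes with a measure-preserving right action of $\mathcal G$. For an equivariant map $H$ into $\operatorname{conv}(\mathcal V)$, with eigencomponents $H^{(\mu)}$, put
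$$J(H)=r-\mathbb E\langle H,e^{-\varepsilon\mathcal L}H\rangle=\mathbb E[r-\|H\|^2]+\sum_\mu(1-e^{-\varepsilon\mu})\,\mathbb E\|H^{(\mu)}\|^2.$$
The first term on the right is the EXPP penalty.

The truncation $u=\sum_{\mu\le1/\varepsilon}H^{(\mu)}$ is equivariant. By (1) and the inequality $1-e^{-x}\ge\frac12\min\{1,x\}$,
$$J(H)\ge\mathbb E\operatorname{dist}(H,\mathcal V)^2+\tfrac\varepsilon2\mathbb E\langle u,\mathcal Lu\rangle+\tfrac12\mathbb E\|H-u\|^2.$$
Hence
$$\varepsilon\,\mathbb E\langle u,\mathcal Lu\rangle+\mathbb E\Psi(u)\le4J(H).\tag{13}$$

Below, $\lfloor\cdot\rceil$ denotes measurable rounding to a finite $\eta$-net of $\mathcal G$ or $\mathcal M$.

**Proof of (c).** Let $\xi,\xi'\in\mathbb R^{p\times r}$ be standard Gaussian matrices with entrywise correlation $e^{-\varepsilon}$. The group acts by right multiplication, and (5) holds with $M=I$. Here $\mathcal L$ is the Ornstein–Uhlenbeck operator, the truncation $u$ is a polynomial, and $\mathbb E\langle u,\mathcal Lu\rangle=\mathcal E(u)$. By (13) and Theorem 4, every measurable equivariant map $H$ into $\mathcal V$ satisfies
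$$\mathbb E\|H(\xi)-H(\xi')\|^2=2J(H)\ge c_0\psi_k(\varepsilon)/2.\tag{14}$$

Put $Y=\operatorname{pol}(\xi)$ and $Y'=\operatorname{pol}(\xi')$. Lemma 1, with $U^\top U'=e^{-\varepsilon}I$, gives $\mathbb E\|Y-Y'\|^2\le C\varepsilon$.

Choose a measurable equivariant map $s:\mathcal M\to\mathcal G$ by piecing together local trivializations. Define an instance whose nodes are the net points of $\mathcal M$. Its measurements, weighted by their probabilities, are
$$i=\lfloor Ys(Y)^\top\rceil,\qquad j=\lfloor Y's(Y')^\top\rceil,\qquad R=\lfloor s(Y')s(Y)^\top\rceil.$$
Assigning to each node the net point itself shows that $f_{\rm sdr}\le C\varepsilon+C\eta$.

Any feasible $X$ defines the equivariant map $H(\xi)=X_i\,s(Y)$. The value $f(X)$ is within $C\eta$ of the left side of (14). Taking $\eta$ small proves (c).

**Proof of (b).** A unique game consists of a probability distribution on the edges $(x,v)$ of a bipartite graph, with a permutation $\sigma_{xv}$ of $\{1,\ldots,L\}$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(x)=\sigma_{xv}(\ell(v))$. The UGC [4] states that for every $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.

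*The noise.* Give $\mathcal G$ its Haar measure and the bi-invariant metric induced by $\|\cdot\|$. Let $\Delta$ be its Laplacian, which is zero if $\mathcal G$ is finite. Put
$$\mathcal L_0\phi=-\Delta\phi+\phi-\mathbb E\phi.$$
The associated process is Brownian motion with jumps, at rate one, to a Haar-distributed point. The operator has discrete spectrum and commutes with translations. Its non-constant eigenfunctions are smooth and have eigenvalues at least 1.

Let $\mathcal L$ be the sum of $L$ copies of $\mathcal L_0$ on $\mathcal G^L$, where $\mathcal G$ acts by simultaneous right multiplication. Let $g\in\mathcal G^L$ be uniform, and obtain $g'$ by running the process for time $\varepsilon$. The matrix entries are smooth functions on $\mathcal G$, so $\mathbb E\|g_l-g'_l\|^2\le C\varepsilon$ for each $l$.

*The test.* Suppose that each right vertex $v$ carries a measurable equivariant map $\Phi_v:\mathcal G^L\to\mathcal V$. Draw a left vertex $x$ from its marginal distribution, two conditionally independent neighbors $v,v'$, and a pair $(g,g')$. Set $a_l=g_{\sigma_{xv}(l)}$ and $a'_l=g'_{\sigma_{xv'}(l)}$. Then
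$$\mathbb E\|\Phi_v(a)-\Phi_{v'}(a')\|^2=2\,\mathbb E_xJ(H_x),\qquad\text{where }H_x(g)=\mathbb E_{v\mid x}\Phi_v(a).\tag{15}$$
Each $H_x$ is an equivariant map into $\operatorname{conv}(\mathcal V)$.

*The finite instance.* The tuple $z(a)=(\lfloor a_la_1^\top\rceil)_{l\le L}$ is invariant and takes finitely many values. The nodes of our instance are the pairs $(v,z)$. Its measurements, weighted by their probabilities, are
$$i=(v,z(a)),\qquad j=(v',z(a')),\qquad R=\lfloor a'_1a_1^\top\rceil.$$
A feasible $X$ defines equivariant maps $\Phi_v(a)=X_{(v,z(a))}a_1$, and $f(X)$ is within $C\eta$ of (15).

For fixed $\varepsilon,\eta,L$, only finitely many matrices and probability tables occur. The tables may be approximated by rational ones, at a further cost of at most $\eta$. Hence the instance is constructed in polynomial time.

*Completeness.* Suppose that a labeling $\ell$ has value at least $1-\gamma$. Fix $X_0\in\mathcal V$ and set $X_{(v,z)}=X_0z_{\ell(v)}$. Then $\Phi_v(a)$ is within $\eta$ of $X_0a_{\ell(v)}$. With probability at least $1-2\gamma$, both sampled edges are satisfied. In that event, $a_{\ell(v)}=g_{\ell(x)}$ and $a'_{\ell(v')}=g'_{\ell(x)}$. Therefore
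$$f^\star\le C(\varepsilon+\gamma+\eta).\tag{16}$$

*Small cost forces an influential coordinate.* Let $b$ be the row vector formed by an orthonormal basis of the real eigenfunctions of $\mathcal L_0$ with eigenvalues in $(0,1/\varepsilon]$. Let $M_0$ be the diagonal matrix of these eigenvalues. For $h,R\in\mathcal G$ we have $b(hR)=b(h)\pi_0(R)$, where $\pi_0$ is an orthogonal representation commuting with $M_0$.

For any orthonormal basis $\{A_j\}$ of $\mathfrak g$,
$$-\sum_jd\pi_0(A_j)^2=M_0-I.$$
Every summand $-d\pi_0(A_j)^2$ is positive semidefinite. Thus the direct sum $(\pi,M)$ of $L$ copies of $(\pi_0,M_0)$ satisfies (5).

Let $H:\mathcal G^L\to\operatorname{conv}(\mathcal V)$ be equivariant. Its truncation $u$ is a multilinear polynomial of degree at most $1/\varepsilon$ in $b(g_1),\ldots,b(g_L)$. The monomials are orthonormal, so the equivariance of $u$ is an identity between coefficients. It therefore persists when Gaussian vectors are substituted for the $b(g_l)$.

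Each monomial has the same eigenvalue in the two settings, so $\mathcal E(u)=\mathbb E\langle u,\mathcal Lu\rangle$. Write $\operatorname{Inf}_l(H)$ for the influence of $l$ on $u$. Apply Lemma 3 with error $c_0\psi_k(\varepsilon)/2$. Together with Theorem 4 and (13), it gives $\tau>0$, independent of $L$, such that
$$\max_l\operatorname{Inf}_l(H)\le\tau\quad\Longrightarrow\quad J(H)\ge c_0\psi_k(\varepsilon)/8.\tag{17}$$
Each $\operatorname{Inf}_l$ is a convex function of $H$ and is at most $r$. Also, $\sum_l\operatorname{Inf}_l(H)\le r/\varepsilon$.

*Soundness.* Suppose that (15) is less than $c_0\psi_k(\varepsilon)/8$. By Markov's inequality and (17), with probability at least $1/2$ the vertex $x$ has a label $\ell(x)$ such that $\operatorname{Inf}_{\ell(x)}(H_x)>\tau$. For such an $x$, convexity gives
$$\Pr_{v\mid x}\Big[\operatorname{Inf}_{\sigma_{xv}^{-1}(\ell(x))}(\Phi_v)\ge\tau/2\Big]\ge\frac{\tau}{2r}.$$

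Each $\Phi_v$ has at most $2r/(\varepsilon\tau)$ coordinates of influence at least $\tau/2$. Label $v$ by a uniformly random one of them, or arbitrarily if there is none. The expected value of this labeling is at least $\varepsilon\tau^2/(8r^2)$.

Choose $\gamma<\min\{\varepsilon,\varepsilon\tau^2/(8r^2)\}$. This choice is legitimate because $\tau$ does not depend on $L$. A game of value at most $\gamma$ then gives
$$f^\star\ge c_0\psi_k(\varepsilon)/8-C\eta.$$
Taking $\eta$ small and comparing with (16) proves (b). $\blacksquare$
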